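\documentclass{article}

\usepackage[preprint]{neurips_2020}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{hyperref}
\usepackage{url}
\usepackage{amsmath,amsfonts,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{question}[theorem]{Question}

\title{Sum aggregators that are better separated than the logarithms of the primes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Summing logarithms of primes encodes finite multisets of all sizes injectively, and the exponentials of distinct codes differ by at least $1$. Erd\H{o}s asked whether any sequence of real numbers whose products are separated in this way has at most $\pi(x)$ terms up to $x$. We show that this fails at every large scale, and by an unbounded margin, for sequences depending on $x$. We also use unique factorization of polynomials to construct an aggregator with a better rate of precision than the primes guarantee. If the gap $1$ is relaxed to $1/x$, it gives at least a constant times $x/\sqrt{\log x}$ terms.
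\end{abstract}

\section{Introduction}

The analysis of Graph Isomorphism Networks in \citep[Lemma~5]{xu2018how} rests on a function $f$, defined on a countable set of labels $\mathcal{X}$, for which the sum aggregator $h(X)=\sum_{\alpha\in X}f(\alpha)$ is injective on multisets of bounded size. The bound on the size is removed in \citep[Theorem~2.2]{sarkar2022} by the following construction.

\begin{lemma}
\label{lem:primes}
If $f$ sends the labels to the logarithms of distinct primes, then $h$ is injective on the set of all finite multisets of $\mathcal{X}$.
\end{lemma}

Injectivity also holds for random values of $f$ \citep{pellegrini2021}, and for suitable analytic networks with generic weights \citep{amir2023,bravo2024}. What distinguishes the primes is that they come with a guarantee of precision. Since $e^{h(X)}$ is an integer,
\begin{equation}
\label{eq:gap}
\bigl|e^{h(X)}-e^{h(Y)}\bigr|\ge 1 \qquad\text{for all finite multisets } X\ne Y .
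\end{equation}
Under \eqref{eq:gap}, an accuracy of order $e^{-h(X)}$ is enough to recover $X$ from $h(X)$. Each occurrence of a label $\alpha$ therefore costs $f(\alpha)/\log 2$ bits, and one wants as many cheap labels as possible. The primes look optimal: \eqref{eq:gap} forces the $n$th smallest value of $e^h$ to be at least $n$, and the full set of primes gives equality for every $n$. Whether they are optimal is an old question, recorded in \citep{erdos1977,erdos1980} and listed as Problem~951 in \citep{bloom}. Here $\pi(x)$ is the number of primes up to $x$.

\begin{question}[Erd\H{o}s]
\label{q:erdos}
Let $1<a_1<a_2<\cdots$ be real numbers such that any two finite products $\prod a_i^{k_i}$ with different sequences of nonnegative integer exponents differ by at least $1$. Is $\#\{i: a_i\le x\}\le\pi(x)$?
\end{question}

Counterexamples for small $x$, such as $x=10$, have been found by computer \citep{bloom}. We know of no earlier counterexamples for arbitrarily large $x$. Separated systems of this kind that consist of integers are studied in \citep{lagarias1999}.

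We prove two results. First, the inequality in Question~\ref{q:erdos} fails in every sufficiently large interval $[U,2U]$, with an excess of order at least $\log\log U$. Second, for $N$ labels we construct a single aggregator that separates multisets of size at most $k$, for all $k$ simultaneously, at an asymptotic cost of $\log_2 N+o(1)$ bits per element. The guarantee from Lemma~\ref{lem:primes} is $\log_2 N+\log_2\log N+o(1)$ bits per element. The same construction shows that the primes are beaten by a factor of order $\sqrt{\log x}$ as soon as the gap $1$ in Question~\ref{q:erdos} is relaxed to $1/x$.

Our sequences depend on $x$. We do not decide whether one fixed sequence can violate the inequality for arbitrarily large $x$, or whether the primes can be beaten by a constant factor when the gap is exactly $1$.

\section{Main results}
\label{sec:main}

All multisets are finite, and the empty multiset is allowed. We write $|X|$ for the size of $X$, counted with multiplicity, and $p_n$ for the $n$th prime. Logarithms are natural.

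\begin{definition}
\label{def:separated}
Let $0<\delta\le1$. A function $f:\mathcal{X}\to(0,\infty)$ is $\delta$-separated if $|e^{h(X)}-e^{h(Y)}|\ge\delta$ for all distinct multisets $X,Y$ of $\mathcal{X}$. We denote by $F_\delta(x)$ the maximum of $\#\{\alpha: e^{f(\alpha)}\le x\}$ over all $\delta$-separated functions $f$ on a countably infinite set.
\end{definition}

In this notation, Question~\ref{q:erdos} asks whether $F_1(x)\le\pi(x)$. The next lemma lets us work with finitely many labels. The observation appears in \citep{bloom} for $\delta=1$.

\begin{lemma}
\label{lem:extend}
A $\delta$-separated function on a finite set extends to a $\delta$-separated function on a countably infinite set.
\end{lemma}

\begin{proof}
It is enough to add one label and iterate. Suppose there are $m$ labels, and let $S$ be the set of values of $e^h$. Then $S$ has $O((1+\log z)^m)$ elements up to $z$, so $\sum_{P\in S}P^{-1/2}<\infty$. In this proof, implied constants may depend on $f$.

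Give the new label a value $t$ chosen uniformly from $[T,T+1]$, where $T\ge1$. After cancelling common copies of the new label, any violation gives $|e^{jt}P-P'|<1$ for some $j\ge1$ and $P,P'\in S$. For fixed $j,P,P'$ this has probability at most $2/(e^{jT}P)$. It is possible only when $P'\le 2e^{j(T+1)}P$, which leaves $O((e^{jT}P)^{1/2})$ choices of $P'$. So the probability of a violation is $O\bigl(\sum_{j\ge1}\sum_{P\in S}(e^{jT}P)^{-1/2}\bigr)$, which is less than $1$ for large $T$.
\end{proof}

The idea of our first construction is to discard the prime $2$, which doubles the gap, and to spend this room on replacing each odd prime $p$ by $p^\beta$ with $\beta<1$. The resulting lower bound $2\beta n^{\beta-1}$ for the gaps eventually drops below $1$. To repair it we add a second vector that orders short products in the same way as the primes do, so that their gaps can only widen. The lemma that supplies this vector is the classical bound on the weights of a linear threshold function; see \citep{frank1987} for an algorithmic version.

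\begin{lemma}
\label{lem:vertex}
Let $\theta\in(0,\infty)^m$ and $R\ge1$. There exists $z\in[1,(R+1)^m]^m$ such that $\langle v,z\rangle\ge1$ for every $v\in\mathbb{Z}^m$ with $\|v\|_1\le R$ and $\langle v,\theta\rangle>0$.
\end{lemma}

\begin{proof}
These finitely many inequalities define a polyhedron, which contains a large multiple of $\theta$. They include $z_i\ge1$ for every $i$, so the polyhedron has a vertex $z$. This vertex solves $Mz=(1,\dots,1)^{\top}$ for an invertible integer matrix $M$ whose rows have $\ell^1$ norm at most $R$. Since $|\det M|\ge1$, Cramer's rule and Hadamard's inequality give $z_i\le(R+1)^m$.
\end{proof}

\begin{theorem}
\label{thm:main-1}
For every $0<c<\log2$ and all sufficiently large $x$,
\[
F_1(x)\ \ge\ \pi(x+c\log x)-1 .
\]
\end{theorem}

\begin{proof}
Fix $c'$ with $c<c'<\log2$, and put
\[
y=x+c\log x,\qquad m=\pi(y)-1,\qquad \beta=1-\frac{c'}{y},\qquad R=y\log y,\qquad \eta=\frac{1}{2y(R+1)^m}.
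\]
The prime number theorem gives
\begin{equation}
\label{eq:eta}
\log(2/\eta)=(1+o(1))\,y .
\end{equation}
Let $\theta\in\mathbb{R}^m$ list the logarithms of the odd primes up to $y$, and let $z$ be given by Lemma~\ref{lem:vertex}. Choose $u$ uniformly from $[0,1/(2R)]^m$, and define a function on $m$ labels by the vector
\[
f=\beta\theta+\eta(z+u).
\]
We have $\beta\theta_i\le f_i\le\beta\theta_i+1/y$. Hence, for large $x$,
\[
2\le 3^\beta\le e^{f_i}\le y^\beta e^{1/y}=y-c'\log y+O(1)\le x .
\]
By Lemma~\ref{lem:extend}, it remains to show that $f$ is $1$-separated for some $u$.

Removing the common part of two multisets can only decrease $|e^{h(X)}-e^{h(Y)}|$. So let $v\in\mathbb{Z}^m$ be nonzero, with positive and negative parts $v^+$ and $v^-$, and put $P=e^{\langle v^+,f\rangle}$ and $P'=e^{\langle v^-,f\rangle}$. We need $|P-P'|\ge1$. We treat two cases: (a) $\|v\|_1\le R$, and (b) $\|v\|_1>R$.

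In case (a), the numbers $n=e^{\langle v^+,\theta\rangle}$ and $n'=e^{\langle v^-,\theta\rangle}$ are odd integers, and they are distinct by unique factorization. Replacing $v$ by $-v$ if necessary, we may assume $n\ge n'+2$. Then $\langle v,z\rangle\ge1$ and $|\langle v,u\rangle|\le1/2$, so $\langle v,f\rangle\ge\beta\log(n/n')+\eta/2$. As $P'\ge(n')^\beta$, we obtain
\begin{equation}
\label{eq:two-terms}
P-P'=P'\bigl(e^{\langle v,f\rangle}-1\bigr)\ \ge\ n^\beta e^{\eta/2}-(n')^\beta\ \ge\ 2\beta n^{\beta-1}+\frac{\eta}{2}\,n^\beta .
\end{equation}
If $n^\beta\ge2/\eta$, the second term on the right of \eqref{eq:two-terms} is at least $1$. Otherwise \eqref{eq:eta} gives
\[
n^{1-\beta}\le(2/\eta)^{(1-\beta)/\beta}=e^{c'+o(1)}\le2\beta
\]
for large $x$, and the first term is at least $1$. This settles case (a) for every choice of $u$.

In case (b), we have $\max(P,P')\ge2^{\|v\|_1/2}\ge2$. Hence $|P-P'|<1$ would imply
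\[
|\langle v,f\rangle|=|\log(P/P')|\le 2^{1-\|v\|_1/2}.
\]
Conditioning on all coordinates of $u$ except one in the support of $v$ shows that $\langle v,f\rangle$ has a density bounded by $2R/\eta$. Also $\sum_{j\in\mathbb{Z}}2^{-|j|/4}<12$. So the probability that some $v$ in case (b) has $|P-P'|<1$ is at most
\[
\frac{8R}{\eta}\sum_{\|v\|_1>R}2^{-\|v\|_1/2}\ \le\ \frac{8R}{\eta}\,2^{-R/4}\,12^m\ =\ e^{O(y)}\,2^{-(y\log y)/4}.
\]
This is less than $1$ for large $x$, so a suitable $u$ exists.
\end{proof}

Theorem~\ref{thm:main-1} loses one prime and gains all the primes in a short interval. To see that the gain can exceed the loss, we use two known results on small gaps between primes.
\begin{itemize}
\item[(M)] There is an absolute constant $c_2>0$ such that, for all sufficiently large $U$ and $H$, some $x\in[U,2U]$ satisfies $\pi(x+H)-\pi(x)\ge c_2\log H$ \citep[Theorem~3.2]{maynard2016}.
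\item[(G)] For every $\varepsilon>0$, the set of $n$ with $p_{n+1}-p_n\le\varepsilon\log p_n$ has positive lower density \citep{gpy2013}.
\end{itemize}

\begin{corollary}
\label{cor:erdos}
There is an absolute constant $c_0>0$ such that, for every sufficiently large $U$, some $x\in[U,2U]$ satisfies
\[
F_1(x)\ \ge\ \pi(x)+c_0\log\log x .
\]
Moreover, for every $n$ in a set of positive lower density, there is a sequence as in Question~\ref{q:erdos} with $a_n\le p_n-\frac14\log p_n$.
\end{corollary}

\begin{proof}
We use Theorem~\ref{thm:main-1} with $c=1/2$. Applying (M) with $H=\frac12\log U$ gives an $x\in[U,2U]$ with $F_1(x)\ge\pi(x)+c_2\log H-1$. This proves the first statement.

For the second, let $n$ be large with $p_{n+1}-p_n\le\frac15\log p_n$, and put $x=p_n-\frac14\log p_n$. Then $x+\frac12\log x\ge p_{n+1}$, so $F_1(x)\ge n$. By (G), such $n$ have positive lower density.
\end{proof}

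Larger gains come from replacing the integers by polynomials over a finite field $\mathbb{F}_q$. The construction of \citet{bose1962} uses discrete logarithms of linear polynomials to give $q$ numbers in $[0,1]$ whose $k$-fold sums are $q^{-k}$ apart. However, these numbers depend on $k$, and we need one function that works for all $k$. We take discrete logarithms to a sequence of moduli as the digits of a real number. Such digits were used for infinite Sidon sequences in \citep{cilleruelo2014,pilatte2024}, following ideas of \citet{ruzsa1998}. In our setting the number of summands is unbounded, so no fixed spacing between the digits prevents carries. We deal with this by choosing the place values at random.

\begin{theorem}
\label{thm:main-2}
Let $N,b,T$ be positive integers, let $q\ge\max(N+T,5)$ be a prime, and let $L\ge1$. Put $k_J=b\sum_{j=1}^{J}\lceil j/T\rceil$ for $J\ge0$. If $|\mathcal{X}|=N$, there exists $f:\mathcal{X}\to[L,L+2]$ such that, for every $J\ge1$ and all distinct multisets $X,Y$ of size at most $k_J$,
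\[
|h(X)-h(Y)|\ \ge\ \tfrac14\,q^{-k_J}(16k_J)^{-J}.
\]
\end{theorem}

\begin{proof}
Identify $\mathcal{X}$ with a subset of $\mathbb{F}_q$. Choose distinct monic irreducible polynomials $g_1,g_2,\ldots\in\mathbb{F}_q[t]$, none with a root in $\mathcal{X}$, such that $\deg g_j=b\lceil j/T\rceil$. At most $T$ polynomials of each degree are needed. There are $q-N\ge T$ choices in degree one, and at least $q^n/(2n)\ge q\ge T$ in each degree $n\ge2$.

Put $M_j=q^{\deg g_j}$. Fix a generator of the cyclic group $(\mathbb{F}_q[t]/(g_j))^\times$, and let $d_j(\alpha)\in\{0,\dots,M_j-2\}$ be the discrete logarithm of $t-\alpha$. For distinct multisets $X,Y$ of size at most $k_J$, define
\[
\Delta_0=|X|-|Y|,\qquad \Delta_j=\sum_{\alpha\in X}d_j(\alpha)-\sum_{\alpha\in Y}d_j(\alpha)\quad(j\ge1).
\]
Then $|\Delta_j|<k_JM_j$ for all $j\ge1$.

The integers $\Delta_0,\dots,\Delta_J$ are not all zero. Otherwise $\prod_{\alpha\in X}(t-\alpha)$ and $\prod_{\alpha\in Y}(t-\alpha)$ would be monic of the same degree, and congruent modulo $g_1\cdots g_J$. Their difference would have degree less than $k_J=\deg(g_1\cdots g_J)$ and would therefore vanish. Unique factorization would then give $X=Y$.

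Now put $W_0=1$ and $W_j=q^{-k_j}(16k_j)^{-j}$ for $j\ge1$. Since $M_{j+1}W_{j+1}\le W_j/(16k_{j+1})$, summing a geometric series gives
\begin{equation}
\label{eq:tail}
\sum_{j>i}2M_jW_j\ \le\ \frac{W_i}{4k_{i+1}}\qquad(i\ge0).
\end{equation}
Choose independently and uniformly $w_0\in[L,L+1]$ and $w_j\in[W_j,2W_j]$ for $j\ge1$, and define
\[
f(\alpha)=w_0+\sum_{j\ge1}w_jd_j(\alpha).
\]
By \eqref{eq:tail}, $f$ takes values in $[L,L+2]$. We have $h(X)-h(Y)=\sum_{j\ge0}\Delta_jw_j$, and by \eqref{eq:tail} the terms with $j>J$ contribute at most $W_J/4$ in absolute value. It therefore suffices to show that, with positive probability,
\begin{equation}
\label{eq:head}
\Bigl|\sum_{j=0}^J\Delta_jw_j\Bigr|\ \ge\ \frac{W_J}{2}
\end{equation}
holds for every $J\ge1$ and every nonzero integer vector $(\Delta_0,\dots,\Delta_J)$ with $|\Delta_j|<k_JM_j$ for $1\le j\le J$.

Let $i$ be the first index with $\Delta_i\ne0$. Suppose first that $i\ge1$ and $k_J\le2k_i$. Then $|\Delta_iw_i|\ge W_i$, while the later terms contribute at most $W_i/2$ by \eqref{eq:tail}. So \eqref{eq:head} always holds in this case.

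Suppose next that $i=0$ or $k_J>2k_i$, so that $i<J$. Fix $\Delta_j$ and $w_j$ for $i<j\le J$, and let $\sigma=\sum_{i<j\le J}\Delta_jw_j$. The variable $w_i$ is uniform on an interval of length $W_i$ inside $[a,2a]$, where $a=L$ if $i=0$, and $a=W_i$ otherwise. In both cases $W_J\le a$. If a nonzero integer $D$ satisfies $|Dw_i+\sigma|<W_J/2$, then $D$ and $\sigma$ have opposite signs and
\[
\frac{2|\sigma|}{5a}<|D|<\frac{2|\sigma|}{a}.
\]
The sum of $1/|D|$ over these integers is at most $1+\log5<3$. For each of them, the inequality $|Dw_i+\sigma|<W_J/2$ has probability at most $W_J/(|D|W_i)$. So the probability that \eqref{eq:head} fails for some $\Delta_i\ne0$ is at most $3W_J/W_i$.

Summing over the choices of $\Delta_{i+1},\dots,\Delta_J$, the pair $(i,J)$ contributes a failure probability of at most
\[
\frac{3W_J}{W_i}\prod_{i<j\le J}2k_JM_j\ =\ 3\Bigl(\frac{k_i}{k_J}\Bigr)^{i}\,8^{-(J-i)}\ \le\ 3\cdot2^{-i}\,8^{-(J-i)},
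\]
where $(k_i/k_J)^i$ is read as $1$ if $i=0$. The sum over all $J>i\ge0$ is at most $6/7$, which completes the proof.
\end{proof}

We first read Theorem~\ref{thm:main-2} as a bound on precision. For $N$ labels and multisets of size at most $k$, inequality \eqref{eq:gap} guarantees a separation of $p_N^{-k}$ for the primes, where $p_N\sim N\log N$.

\begin{corollary}
\label{cor:bits}
Let $|\mathcal{X}|=N\ge3$, and let $q$ be the least prime with $q\ge N+\lceil\log N\rceil$, so that $q\sim N$. There exists $f:\mathcal{X}\to[1,3]$ such that, for every $k\ge1$ and all distinct multisets $X,Y$ of size at most $k$,
\[
\log\frac1{|h(X)-h(Y)|}\ \le\ k\log q+O\Bigl(\min\bigl\{k,\sqrt{k\log N}\bigr\}\log(2k)\Bigr).
\]
The implied constant is absolute.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main-2} with $b=L=1$ and $T=\lceil\log N\rceil$. Let $J$ be least with $k_J\ge k$. If $k\le T$, then $J=k_J=k$ and the bound follows.

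If $k>T$, then $r=\lceil J/T\rceil\ge2$ and $k>k_{J-1}\ge Tr(r-1)/2\ge Tr^2/4$. Hence $r\le2\sqrt{k/T}$, $J\le2\sqrt{kT}$ and $k_J\le k+r\le3k$. The excess over $k\log q$ is then at most $r\log q+J\log(48k)+\log4=O(\sqrt{kT}\log(2k))$.
\end{proof}

The error term is $o(k)$ once $k$ grows faster than $\log N(\log\log N)^2$. In that range a single function attains the rate of Bose and Chowla, without knowing $k$ in advance. Finally we return to Question~\ref{q:erdos}.

\begin{theorem}
\label{thm:main-3}
There are absolute constants $c_1,x_0>0$ such that, for all $x\ge x_0$ and all integers $\ell\ge1$,
\[
F_{x^{-\ell}}(x)\ \ge\ \frac{c_1x}{(\log x)^{1/(\ell+1)}} .
\]
In particular, $F_{1/x}(x)/\pi(x)\to\infty$ as $x\to\infty$.
\end{theorem}

\begin{proof}
Put $b=\ell+1$, $T=\lceil\log x\rceil$, $L=\log x-2$ and $s=128e^4T^{1/b}$. By Bertrand's postulate there is a prime $q$ with $e^L/(2s)\le q\le e^L/s$. For large $x$, the number $N=q-T$ is at least $c_1x/(\log x)^{1/b}$. Let $f$ be given by Theorem~\ref{thm:main-2}, so that $e^{f(\alpha)}\le x$ for all $N$ labels. By Lemma~\ref{lem:extend}, it suffices to show that $f$ is $x^{-\ell}$-separated.

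Let $X\ne Y$, let $k=\max(|X|,|Y|)$, and let $J$ be least with $k_J\ge k$. Put $r=\lceil J/T\rceil$ and $\kappa=k_{J-1}+b$. Then $\kappa\le k+\ell$ and $k_J=\kappa+b(r-1)$. One of $h(X)$ and $h(Y)$ is at least $kL$, and $1-e^{-\rho}\ge\rho/2$ for $0\le\rho\le1$. Since $x\ge e^L\ge sq$, we get
\begin{equation}
\label{eq:final}
x^{\ell}\bigl|e^{h(X)}-e^{h(Y)}\bigr|\ \ge\ \frac{(sq)^{\kappa}}{8\,q^{k_J}(16k_J)^{J}}\ =\ \frac{s^{\kappa}}{8\,q^{b(r-1)}(16k_J)^J}.
\end{equation}
From $T(r-1)<J\le Tr$ and $b\ge2$ we have
\[
\kappa\ge bJ\ge bT(r-1),\qquad \kappa\ge\tfrac12bTr(r-1)\ge J(r-1),\qquad k_J\le bTr^2 .
\]
As $q\le e^T$, these inequalities give $q^{b(r-1)}\le e^\kappa$ and
\[
(16k_J)^J\ \le\ (16b)^J\,T^J\,e^{2J(r-1)}\ \le\ (16e)^\kappa\,T^J\,e^{2\kappa}.
\]
So the last denominator in \eqref{eq:final} is at most $8(16e^4)^\kappa T^J$. The numerator is at least $(128e^4)^\kappa T^J$, because $\kappa\ge bJ$. Hence the right side of \eqref{eq:final} is at least $1$.
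\end{proof}

\end{document}
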